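\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\cl}{\overline\Omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\xo}{\mathbf x_0}
\newcommand{\Mc}{M_{\mathrm c}}
\newcommand{\My}{M_{\mathrm y}}
\newcommand{\D}{\mathcal D}
\newcommand{\cone}{\mathcal C}
\newcommand{\rig}{\mathcal R}
\newcommand{\id}{\mathcal I}

\title{The exact Young measure relaxation for analytic driftless systems\\ with two inputs and a third-order boundary condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

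\begin{document}
\maketitle

\begin{abstract}
We determine which Young measures are limits of ordinary state-constrained trajectories, for a class of systems in which relaxation gaps occur. The system is driftless and bracket generating, with two inputs ranging in a compact convex neighborhood of the origin. The vector fields and the boundary are real analytic, the initial point is interior, and some Lie bracket of length at most three is transversal to the boundary. The obstruction is carried by an explicit set of abnormal arcs in the boundary. A Young measure is a limit of ordinary trajectories if and only if, during each visit to these arcs, it either uses only tangent controls or lifts to an explicit control system on a weighted blow-up. This gives a relaxation without gap for all continuous costs and open targets. The lifting condition is nonlocal in time: in a polynomial example in $\R^4$, there is a gap exactly when a second-order linear equation has a focal point.
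\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Main question}

This paper concerns the following question about state-constrained control systems:
\begin{equation}\label{eq:question}
\text{Which Young measures are limits of ordinary admissible trajectories?}
\end{equation}
An answer tells us whether an optimal control problem has the same value as its relaxation, and what the correct relaxation is when it does not.

Let $\Omega=\{h>0\}\subset\R^d$, $U\subset\R^2$, and $f(x,u)=u_1f_1(x)+u_2f_2(x)$. A \emph{process} is a pair $(\gamma,\nu)$ on a compact time interval, where $\nu=(\nu_t)$ is a measurable family of probability measures on $U$ (a \emph{Young measure}) and
\[
\gamma'(t)=\int_Uf(\gamma(t),u)\,d\nu_t(u).
\]
It is \emph{ordinary} if the $\nu_t$ are Dirac measures, and \emph{admissible} if $\gamma$ stays in $\cl$. Processes \emph{converge} if the curves converge uniformly and the measures $d\nu_t\,dt$ converge weakly.

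Fix $\xo\in\Omega$, $T>0$, a target $X\subset\cl$, and a cost
\begin{equation}\label{eq:cost}
\int_0^T\!\!\int_UL(t,\gamma(t),u)\,d\nu_t(u)\,dt+g(\gamma(T)).
\end{equation}
Let $\My(\cl,X)$ be its infimum over admissible processes from $\xo$ to $X$. Let $\Mc(\cl,X)$ be the infimum over the ordinary ones, and $\Mc(\Omega,X)$ the infimum over the ordinary ones that stay in $\Omega$. There is a \emph{relaxation gap} if $\Mc(\cl,X)>\My(\cl,X)$.

Earlier work on \eqref{eq:question} is of three kinds.
\begin{itemize}
\item \emph{Boundary conditions.} If some admissible velocity points inward at each boundary point, the Filippov--Wa\.zewski approximation holds in $\cl$ \cite{FR}. Transversality of $[f_1,f_2]$ was used by Motta \cite{Mot} to obtain continuity of the value function in $\Omega$. Colombo, Khalil and Rampazzo \cite{CKR} used it, with further hypotheses, to construct neighboring feasible trajectories, and they suggest passing to longer brackets.
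\item \emph{Necessary conditions for a gap.} A gap forces an abnormal form of the maximum principle; see \cite{PV,FM}, and \cite{MPR} for higher-order conditions for impulsive extensions.
\item \emph{Examples.} Augier, Korda and Rios-Zertuche \cite{AKR} proposed that a smooth boundary winding around a trajectory can cause a gap even for a controllable system. That idea is our starting point. We do not use their results; see Remark \ref{rk:AKR} on their particular example.
\end{itemize}
The characterization of gaps is listed as open in \cite{AKR2}. We know of no earlier answer to \eqref{eq:question} for a class of controllable systems in which the state constraint does cause gaps.

\paragraph{Occupation measure relaxation.} The linear program behind the moment hierarchy of \cite{LHPT} has value $\My$ \cite[Lem.~1]{AKR2}. Question \eqref{eq:question} therefore also asks which conditions that program leaves out.

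\subsection{Main contributions}

A Lipschitz curve is \emph{horizontal} if $\gamma'=f(\gamma,v)$ for some measurable $v$ with values in $\R^2$; its \emph{length} is $\int|v|$. A boundary point is \emph{characteristic} if $f_1h=f_2h=0$ there. Our standing assumptions are the following.
\begin{enumerate}[label=P\arabic*.,ref=P\arabic*]
\item\label{P1} The fields $f_1,f_2$ are real analytic, everywhere independent, and bracket generating.
\item\label{P2} The function $h$ is real analytic, $dh\ne0$ on $\{h=0\}$, and $\xo\in\Omega$.
\item\label{P3} The set $U$ is a compact convex neighborhood of $0$.
\item\label{P4} If a nonconstant horizontal curve consists of characteristic points, then at each of its points some bracket of $f_1,f_2$ of length at most three is transversal to $\partial\Omega$.
\end{enumerate}
In particular, \ref{P4} holds if such a bracket exists at every boundary point.

\subsubsection{The closure of the ordinary trajectories}

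Define $y=(y_1,y_2)$, $Y$ and $\Delta$ by
\[
y_1=\tfrac12[f_2,[f_2,f_1]]h,\qquad y_2=\tfrac12[f_1,[f_1,f_2]]h,\qquad Y=y_1f_1+y_2f_2,\qquad \Delta=f_1^2+f_2^2,
\]
and let
\begin{equation}\label{eq:Sigma}
\Sigma=\{x:\ Y(x)\neq0,\ \ Y^jh(x)=Y^if_lY^jh(x)=0\ \text{ for all } i,j\ge0,\ l=1,2\}\subset\partial\Omega.
\end{equation}
The \emph{rigid set} is $\rig=\Sigma\cap\{\Delta h<0\}$, and the \emph{gates} are the points of $\Sigma\cap\{\Delta h=0\}$. We will see that an admissible trajectory from $\xo$ enters and leaves $\rig$ only through gates, and that inside $\rig$ it moves along one orbit of $Y$.

An \emph{excursion} is the interior of a connected component of $\{t:\gamma(t)\in\rig\}$. It is \emph{tangent} if $\nu_t$ is carried by the line $\R\,y(\gamma(t))$ for almost every $t$ in it. It \emph{lifts} if the system \eqref{L1}--\eqref{L3} of Definition \ref{def:lift} has a solution on it. That system adds to $(\gamma,\nu)$ a finite-dimensional state and one scalar control. They record the direction from which $\gamma$ is approached.

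\begin{theorem}[Limits of ordinary trajectories]\label{thm:main}
Assume \ref{P1}--\ref{P4}, and let $(\gamma,\nu)$ be an admissible process on $[0,T]$ starting at $\xo$.
\begin{enumerate}[label=(\roman*)]
\item It is a limit of ordinary admissible processes on $[0,T]$ starting at $\xo$ if and only if each of its excursions is tangent or lifts.
\item It is a limit of such processes lying in $\Omega$ if and only if each of its excursions lifts.
\end{enumerate}
\end{theorem}

No regularity of $\rig$ is assumed. It may be singular and may contain a continuum of orbits.

\subsubsection{A relaxation without gap}

Let $M_{\mathrm b}(X)$ and $M_{\mathrm b}^\circ(X)$ be the infima of \eqref{eq:cost} over the admissible processes from $\xo$ to $X$ whose excursions satisfy the conditions in (i) and (ii), respectively.

\begin{theorem}[The relaxation on the blow-up is exact]\label{thm:value}
Assume \ref{P1}--\ref{P4}. Let $L$ and $g$ be continuous, and let $X$ be relatively open in $\cl$. Then
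\[
\Mc(\cl,X)=M_{\mathrm b}(X),\qquad \Mc(\Omega,X)=M_{\mathrm b}^\circ(X).
\]
If there are no gates, both values equal $\My(\cl,X)$. If $\cl$ is compact and $X=\cl$, then $M_{\mathrm b}(X)$ and $M_{\mathrm b}^\circ(X)$ are attained, and there is no gap if and only if some minimizer of $\My$ satisfies the condition in Theorem \ref{thm:main}(i).
\end{theorem}

\subsubsection{A sharp threshold for the appearance of a gap}

On $\R^4$ with coordinates $(s,\xi,z_1,z_2)$, consider the polynomial data
\begin{equation}\label{eq:example}
\begin{gathered}
f_1=\partial_s+(\xi^2-z_2)\partial_{z_1}+z_1\partial_{z_2},\qquad f_2=\partial_\xi,\qquad h=z_1-\kappa s(4-s)\xi^2,\\
U=[-1,1]^2,\qquad T=5,\qquad L=(1-u_1)+\alpha(1-u_2^2),\qquad g=0,\qquad X=\cl.
\end{gathered}
\end{equation}

\begin{theorem}[A gap is a focal point]\label{thm:example}
There is a point $\xo$ such that, for all $\kappa>1/12$ and $\alpha>0$, problem \eqref{eq:example} satisfies \ref{P1}--\ref{P4}, and has a gap if and only if the solution of
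\begin{equation}\label{eq:sturm}
\kappa s(4-s)(\varphi''+\varphi)=\varphi',\qquad \varphi(\pi/2)=0,\quad\varphi'(\pi/2)=1,
\end{equation}
has a critical point in $(\pi/2,4)$. This happens exactly for $\kappa>\kappa_*$, where $1/8\le\kappa_*<\infty$. For such $\kappa$ and small $\alpha$,
\[
\My(\cl,X)<\Mc(\cl,X)<\Mc(\Omega,X).
\]
\end{theorem}

Here a bracket of length three is transversal at every boundary point, so that condition alone does not exclude gaps. The vector fields, the rigid set, and the conormals along it do not depend on $\kappa$. The obstruction is also nonlocal: every sufficiently short piece of the offending excursion lifts.

\subsection{Ideas and organization of the paper}

\paragraph{Idea of the mechanism.} Suppose a trajectory runs near $\rig$ at depth $h\approx\eps^2$. It can leave the rigid direction by about $\eps$ at negligible cost. By correlating this displacement with its forward and backward motion, it changes its depth at a rate of order $\eps^2$. Thus the depth cannot be reset cheaply, and after division by $\eps^2$ it obeys a control system of its own. The Young measure forgets this system, and the lift restores it.

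Several ingredients are classical. The field $Y$ is the direction of the regular abnormal extremals of \cite{LS} for the covector $dh$. Treating the sideways displacement as a control is Goh's transformation \cite{Goh}. Condition \eqref{L2} is an invariance condition of the kind met in singularly perturbed control \cite{AG}. Lemma \ref{lem:finite} is the Bautin ideal argument; compare \cite{FY}.

\paragraph{Overview of the proofs and organization of the paper.} Section \ref{sec:setting} defines lifts. Section \ref{sec:prelim} shows that only excursions can obstruct approximation. Section \ref{sec:nec} obtains lifts by compactness. The converse, in Section \ref{sec:suff}, has two difficulties. The lifted system has a state constraint of its own, which could cause a second gap, and its coordinates degenerate at the gates. Section \ref{sec:example} proves Theorem \ref{thm:example}.

\section{General setting}\label{sec:setting}

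Write $\D=\operatorname{span}(f_1,f_2)$, and $e^{sV}$ for the flow of a field $V$. To compare processes of different durations, we start them at time $0$, extend them by the zero control, and require that the durations converge too. Inserting pieces whose total duration tends to zero does not change a limit. By \ref{P3}, a horizontal curve of length $\ell$ can be run as an ordinary process in time $O(\ell)$.

We use four standard facts.
\begin{itemize}
\item \emph{Chattering} \cite{War}. For continuous dynamics, locally Lipschitz in the state, with a compact control set and no state constraint, every process is a limit of ordinary processes with the same initial point.
\item \emph{Chow--Rashevskii} \cite[Th.~3.31]{ABB}. If $x_n\to x$, then $x_n$ is joined to $x$ by horizontal curves whose lengths tend to zero.
\item The ring of real analytic germs at a point is Noetherian.
\item \emph{Curve selection} \cite{Loj}. If $x$ is in the closure of a semianalytic set, there is an analytic curve $\theta\mapsto x(\theta)$ with $x(0)=x$ that lies in the set for small $\theta>0$.
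\end{itemize}

\subsection{Rigid arcs}

Let $W=-y_2f_1+y_1f_2$. If $V,V',V''$ are horizontal fields with coefficient vectors $v,v',v''$, expanding the brackets gives
\begin{equation}\label{eq:cong}
[V,[V',V'']]h\equiv2\det(v,y)\det(v',v'')\pmod{f_1h,\ f_2h,\ [f_1,f_2]h}.
\end{equation}

Let $\eta$ be the maximal orbit of $Y$ through a point of $\Sigma$, and put
\[
\lambda_r(\sigma)=d\big(h\circ e^{(r-\sigma)Y}\big)(\eta(\sigma)).
\]
The equations in \eqref{eq:Sigma} say that the Taylor series of $h(\eta(r))$ and $\lambda_r(\sigma)\cdot f_l$ vanish. By analyticity $\eta$ lies in $\Sigma$, and $\lambda_r(\sigma)$ annihilates $\D$ for all $r,\sigma$. For every field $V$,
\begin{equation}\label{eq:adjoint}
\partial_\sigma(\lambda_r\cdot V)=\lambda_r\cdot[Y,V].
\end{equation}
Hence $\lambda_r$ also annihilates $[f_1,f_2]$. It follows that on $\Sigma$ the matrix $(f_if_jh)$ is symmetric, with $y$ in its kernel. So $W^2h=|y|^2\Delta h$ on $\Sigma$, and the matrix vanishes at the gates. Set
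\begin{equation}\label{eq:qB}
q(s)=-\tfrac12W^2h(\eta(s)),\qquad B(r,\sigma)=\tfrac12\lambda_r(\sigma)\cdot[W,[W,Y]].
\end{equation}
These functions are analytic along the whole orbit, and $B(s,s)=|y(\eta(s))|^4>0$ by \eqref{eq:cong}. A \emph{rigid arc} is the restriction of $\eta$ to a maximal open interval $I$ on which $q>0$.

\subsection{Coordinates along a rigid arc}

Assume $0\in I$. Near the arc, $S=\{Wh=0\}$ is an analytic hypersurface transversal to $W$. The horizontal field $\tilde Y=Y-(YWh/W^2h)W$ is tangent to $S$ and equals $Y$ on $\eta$. Let $\psi(w)$, $w\in\R^{d-2}$, be an analytic parametrization of a hypersurface of $S$ transversal to $Y$, with $\psi(0)=\eta(0)$. The map
\[
(s,\xi,w)\mapsto e^{\xi W}e^{s\tilde Y}\psi(w)
\]
is a local diffeomorphism near $I\times\{0\}$, and we use it as a chart. If it is not injective, curves are read in it by continuation. In this chart $W=\partial_\xi$, the distribution $\D$ is spanned by $W$ and a field $Z$, and
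\begin{equation}\label{eq:normal}
Z=\partial_s+\xi A(s,\xi,w)\cdot\partial_w,\qquad h=H(s,w)-\xi^2\tilde q(s,\xi,w),
\end{equation}
with $A,H,\tilde q$ analytic and $\tilde q(s,0,0)=q(s)$. Define
\[
K(r,\sigma,w)=\partial_wH(r,w)\cdot A(\sigma,0,w),\qquad N(r,\sigma,s)=\partial_wK(r,\sigma,0)\cdot A(s,0,0).
\]

The field $Z-Y$ is horizontal and vanishes on $\eta$. So we may replace $Y$ by $Z$ in the brackets in \eqref{eq:adjoint} and \eqref{eq:qB}. Taking $V=\partial_{w_i}$ in \eqref{eq:adjoint} gives $\lambda_r(\sigma)\cdot\partial_w=\partial_wH(r,0)$. Taking $V=\partial_\xi$ then gives the second of the identities
\begin{equation}\label{eq:axis}
H(r,0)=0,\qquad K(r,\sigma,0)=0,\qquad B(r,\sigma)=\partial_wH(r,0)\cdot\partial_\xi A(\sigma,0,0).
\end{equation}

\subsection{The blow-up and the lifted system}

A \emph{profile} is a pair of functions $P$ on $I$ and $Q$ on $I^2$ obtained as a locally uniform limit
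\begin{equation}\label{eq:profile}
(P,Q)=\lim_{n\to\infty}\Big(\frac{H(\cdot,w_n)}{\eps_n^2},\ \frac{K(\cdot,\cdot,w_n)}{\eps_n}\Big),\qquad w_n\to0,\quad 0<\eps_n\to0.
\end{equation}
Let $\cone$ be the set of profiles. By Lemma \ref{lem:finite}, profiles are analytic and $\cone$ lies in a finite-dimensional space. The quotient of $\cone\setminus\{0\}$ by the dilations $(P,Q)\mapsto(\rho^2P,\rho Q)$ is the exceptional fiber of a weighted blow-up of the set of $w$ for which $H(\cdot,w)$ and $K(\cdot,\cdot,w)$ vanish. For $u\in\R^2$, write
\[
f(\eta(s),u)=a(s,u)Y+b(s,u)W.
\]

\begin{definition}[Lifts]\label{def:lift}
Let $J$ be an excursion, with $\gamma(t)=\eta(s(t))$ on $J$ (see Proposition \ref{prop:structure}). A \emph{lift} consists of a Young measure $(\mu_t)_{t\in J}$ on $U\times\R$ with first marginal $\nu_t$, and a continuous curve $t\mapsto(P_t,Q_t)\in\cone\setminus\{0\}$, such that for almost every $t$
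\begin{gather}
q(s(t))\,\zeta^2\le P_t(s(t))\quad\text{for $\mu_t$-almost every }(u,\zeta),\label{L1}\\
\int b(s(t),u)\,\phi(\zeta)\,d\mu_t=0\quad\text{for every continuous }\phi,\label{L2}\\
\dot Q_t=m_1(t)N(\cdot,\cdot,s(t)),\qquad \dot P_t=m_1(t)Q_t(\cdot,s(t))+m_2(t)B(\cdot,s(t)).\label{L3}
\end{gather}
Here $m_k(t)=\int a(s(t),u)\,\zeta^k\,d\mu_t$, and \eqref{L3} is understood in integrated form.
\end{definition}

\section{Preliminary auxiliary results}\label{sec:prelim}

\subsection{Motion near a rigid arc}

For a nondegenerate compact interval $I_1\subset I$, let
\[
E(w)=\sup_{I_1}|H(\cdot,w)|+\sup_{I_1\times I_1}|K(\cdot,\cdot,w)|^2.
\]
By Lemma \ref{lem:finite}, for small $w$ a change of $I_1$ changes $E$ by a bounded factor. The same lemma shows that each derivative of $H$ in $r$ is $O(E)$, and each derivative of $K$ in $(r,\sigma)$ is $O(\sqrt E)$, locally uniformly.

A horizontal curve with velocity $aZ+bW$ has $s'=a$, $\xi'=b$ and $w'=a\xi A$. By \eqref{eq:axis},
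\begin{equation}\label{eq:motion}
\begin{aligned}
\tfrac d{dt}K(r,\sigma,w)&=a\xi\,\big(N(r,\sigma,s)+o(1)\big),\\
\tfrac d{dt}H(r,w)&=a\xi K(r,s,w)+a\xi^2\big(B(r,s)+o(1)\big),
\end{aligned}
\end{equation}
where $o(1)\to0$ locally uniformly as $(\xi,w)\to0$.

\begin{lemma}\label{lem:motion}
\begin{enumerate}[label=(\roman*)]
\item Along an admissible horizontal curve close to $\eta(I_1)$,
\[
\xi^2\le CE(w),\qquad \big|\tfrac d{dt}E(w)\big|\le C|a|E(w).
\]
In particular, a sufficiently short admissible horizontal curve through a point of $\rig$ lies on the rigid arc through that point.
\item On a compact time interval, let $s_n'=a_n$ and $w_n'=a_n\xi_nA(s_n,\xi_n,w_n)$, with $a_n$ and $\zeta_n=\xi_n/\eps_n$ uniformly bounded and $\eps_n\to0$. Suppose that $s_n\to s$ and $w_n\to0$ uniformly, with $s$ valued in $I$, and that $a_n\zeta_n^k\rightharpoonup m_k$ for $k=1,2$. If the limit \eqref{eq:profile} exists for $w_n(t)$ at one time $t$, then it exists uniformly in $t$ and solves \eqref{L3}.
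\end{enumerate}
\end{lemma}

\begin{proof}
(i) The first inequality follows from $h\ge0$. By \eqref{eq:motion}, $|E'|\le C|a|(|\xi|\sqrt E+\xi^2)$, which gives the second. If $w=0$ at one time, then $E\equiv0$ by Gronwall's lemma. Hence $\xi\equiv0$ and $w\equiv0$.

(ii) Divide the first equation of \eqref{eq:motion} by $\eps_n$ and integrate. This gives the uniform convergence of $K/\eps_n$. Then divide the second equation by $\eps_n^2$ and integrate.
\end{proof}

\subsection{Accessible points}

A point of $\cl$ is \emph{accessible} if arbitrarily short admissible horizontal curves join it to $\Omega$. Along an admissible horizontal curve, the set of times at which the curve is at an accessible point is closed.

\begin{lemma}\label{lem:kernel}
Let $V,V'$ be smooth horizontal fields, let $\eta$ be an orbit of $V$ in $\partial\Omega$, and put
\[
k(r,\sigma)=V'\big(h\circ e^{(r-\sigma)V}\big)(\eta(\sigma)).
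\]
If $k=(r-\sigma)^jk_0$ near $(0,0)$, with $k_0$ continuous and $k_0(0,0)\ne0$, then $\eta(0)$ is accessible. Consequently, if $k$ is analytic and a nontrivial segment of $\eta$ has no accessible point, then $k\equiv0$.
\end{lemma}

\begin{proof}
Solve $x'(\sigma)=V(x)\pm\sigma^jV'(x)$ from $x(0)=\eta(0)$, using the sign of $k_0(0,0)$. Then $x(\sigma)-\eta(\sigma)=O(\sigma^{j+1})$. Differentiating $h(e^{(r-\sigma)V}x(\sigma))$ in $\sigma$ and integrating gives
\[
h(x(r))=\pm\int_0^r\sigma^j\big(k(r,\sigma)+O(\sigma^{j+1})\big)\,d\sigma=(c+o(1))\,r^{2j+1},\qquad c>0.
\]
So $x(r)\in\Omega$ for all small $r>0$. A nonzero analytic $k$ has such a factorization at every point of the diagonal outside a discrete set.
\end{proof}

\begin{lemma}\label{lem:gate}
Let $p\in\partial\Omega$ satisfy $y(p)\ne0$ and $f_if_jh(p)=0$ for all $i,j$. Let $z_n\in\Omega$ tend to $p$, with $|z_n-p|\log h(z_n)\to0$. For every $\delta>0$ there is a point of $\Omega$ that is joined to $p$ within $\cl$, and to infinitely many $z_n$ within $\Omega$, by horizontal curves of length at most $\delta$. In particular, $p$ is accessible.
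\end{lemma}

\begin{proof}
For $x\in\Omega$ near $p$, put
\[
h_0=h(x),\qquad \theta=|x-p|+h_0^{1/3},\qquad \ell=\sqrt{h_0/\theta}\le h_0^{1/3}.
\]
We claim that $h$ can be doubled along a horizontal curve in $\Omega\cap B(x,\ell)$ of length at most $C\theta$.

On that ball, $|f_if_jh|\le C_1\theta=C_1h_0/\ell^2$. Fix $c_1>0$ such that horizontal curves of length $c_1\ell$ from $B(x,\ell/2)$ stay in the ball, and let $\Lambda=C_1c_1+1/c_1$. Consider $x'\in B(x,\ell/2)$ with $h(x')\ge h_0$.

If $|f_ih(x')|\ge\Lambda h_0/\ell$ for some $i$, then along one of $\pm f_i$ the function $h$ increases by at least $h_0$ in time $c_1\ell$, and we are done. Otherwise we run the ten-segment commutator of flows for a triple bracket $V$ with $Vh(p)>0$, giving each segment the duration $c_2\ell$. Along this curve $|f_ih|\le(\Lambda+10C_1c_2)h_0/\ell$, so $h\ge h_0/2$ if $c_2$ is a small constant. The curve ends at $x'+c_2^3\ell^3V(x')+O(\ell^4)$, where $h$ has increased by at least $c\ell^3$.

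Repeat this alternative, starting from $x$. At most $Ch_0/\ell^3$ commutators are needed. Their total displacement is at most $Ch_0<\ell/2$, and the total length is at most $C(h_0/\ell^2+\ell)\le C\theta$. This proves the claim.

Now iterate from $z_n$, stopping each time $h$ has exactly doubled. After $k$ steps the distance to $p$ is at most $|z_n-p|+C(2^kh(z_n))^{1/3}$. So for small fixed $\rho$ we reach $\{h\ge\rho\}$ with length at most
\[
C\rho^{1/3}+C|z_n-p|\,|\log h(z_n)|.
\]
Choose $\rho$ with $C\rho^{1/3}<\delta/2$. A subsequence of these curves converges to an admissible horizontal curve from $p$ to a point of $\Omega$. The Chow--Rashevskii theorem joins their endpoints to that point. For the last assertion, take $z_n$ on the inner normal at $p$.
\end{proof}

\begin{proposition}\label{prop:structure}
Let $\gamma\colon[0,T]\to\cl$ be horizontal, with $\gamma(0)\in\Omega$. Then $\gamma(t)$ is inaccessible if and only if $\gamma(t)\in\rig$. On the closure of an excursion $(t_-,t_+)$ we have $\gamma(t)=\eta(s(t))$, where $\eta$ is an orbit of $Y$ in $\Sigma$ and $s$ is Lipschitz and nonconstant. The point $\gamma(t_-)$ is a gate. So is $\gamma(t_+)$, except possibly when $t_+=T$.
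\end{proposition}

\begin{proof}
Points of $\rig$ are inaccessible by Lemma \ref{lem:motion}(i). Let $J$ be a component of the relatively open set of inaccessible times. Its left endpoint is accessible, so $\gamma$ is not constant on $J$.

At points of $\gamma(J)$ we have $h=f_1h=f_2h=0$, and the bilinear form $\mathsf h(v,v')=\sum v_iv'_jf_if_jh$ satisfies $\mathsf h(v,v)\le0$. Otherwise a constant control would enter $\Omega$. Let $v(t)$ be the control of $\gamma$. Differentiating $f_jh(\gamma)=0$ gives $\mathsf h(v(t),\cdot)=0$ almost everywhere. Semidefiniteness then gives $\mathsf h(\cdot,v(t))=0$. Where $v(t)\neq0$, the form is therefore symmetric and singular.

Such points are dense in $\gamma(\overline J)$. Hence $\mathsf h$ is symmetric and singular on all of $\gamma(\overline J)$, and $[f_1,f_2]h=0$ there. By \ref{P4}, $Y\ne0$ on $\gamma(\overline J)$. By Lemma \ref{lem:gate}, $\mathsf h\ne0$ on $\gamma(J)$, so $\Delta h<0$ there.

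Near a point of $\gamma(J)$, choose a frame $V',V''$ of $\D$ with constant coefficients and $V'V'h<0$. Since $V'h(\gamma)=0$, the curve moves along an orbit of the nonvanishing analytic field
\[
V=(V'V'h)V''-(V''V'h)V'.
\]
If it moves at all, Lemma \ref{lem:kernel} gives $k\equiv0$ on that orbit. Then $[V,[V,V']]h=\partial_\sigma^2k(r,r)=0$, and \eqref{eq:cong} shows that $V$ is parallel to $Y$ along $\gamma$. Thus $\gamma'$ is parallel to $Y$ almost everywhere on $J$, and $\gamma=\eta\circ s$ on $\overline J$ for an orbit $\eta$ of $Y$.

By analyticity $\eta$ lies in $\partial\Omega$. Lemma \ref{lem:kernel}, applied with $V=Y$ and $V'=f_l$, shows that $\eta$ lies in $\Sigma$. Hence $\gamma(J)\subset\rig$. An accessible endpoint lies in $\Sigma\setminus\rig$ and has $\Delta h\le0$, so it is a gate.
\end{proof}

\subsection{Gluing at accessible points}

An admissible process is \emph{attainable} if it is a limit of ordinary admissible processes with the following property: their endpoints lie in $\Omega$ and are joined to the corresponding endpoints of the limit by admissible horizontal curves whose lengths tend to zero. It is attainable \emph{from inside} if the ordinary processes can be taken in $\Omega$.

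\begin{lemma}\label{lem:glue}
For processes starting in a given compact set, there is $\delta_0>0$ such that the following hold.
\begin{enumerate}[label=(\roman*)]
\item A process in $\Omega$ is a limit of ordinary processes in $\Omega$ with the same endpoints. So is an admissible process of duration at most $2\delta_0$ with endpoints in $\Omega$.
\item An admissible process of duration at most $\delta_0$ with accessible endpoints is attainable from inside.
\item A concatenation of two attainable processes is attainable, and likewise from inside. This remains true if the condition at the final point is dropped for the second process and for the concatenation.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For a process in $\Omega$, use chattering and correct the final point by the Chow--Rashevskii theorem. Suppose a short process meets $\partial\Omega$. Let $n$ be the inner normal at a contact point, and let $\Phi_t$ be the flow of the mean control. If $\delta_0$ is small, then $d(h\circ\Phi_t)(\gamma(0))\cdot n>0$ for all $t$. The process with the same Young measure starting at $\gamma(0)+\eps n$ therefore lies in $\Omega$ for small $\eps>0$. Correct both of its endpoints and apply the first case.

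(ii) Extend the process at both ends by short curves to $\Omega$, and apply (i).

(iii) The two approximating endpoints at the junction are joined by a short admissible curve. By (i), they are also joined by a short ordinary process in $\Omega$.
\end{proof}

\section{Limits of ordinary trajectories}\label{sec:nec}

\begin{proof}[Proof of necessity in Theorem \ref{thm:main}]
Let ordinary admissible processes with controls $u_n$ converge to $(\gamma,\nu)$. Let $J$ be an excursion, and fix $t_0\in J$. On each compact subinterval of $J$, for large $n$, the trajectories have coordinates $(s_n,\xi_n,w_n)\to(s,0,0)$. Their velocities are $a_nZ+b_nW$, with $a_n=a(s,u_n)+o(1)$ and $b_n=b(s,u_n)+o(1)$. Put $\eps_n^2=E(w_n(t_0))$. On compact subintervals, Lemma \ref{lem:motion}(i) gives
\begin{equation}\label{eq:twosided}
C^{-1}\eps_n^2\le E(w_n(t))\le C\eps_n^2,\qquad|\xi_n(t)|\le C\eps_n.
\end{equation}

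Suppose $\eps_n=0$ for infinitely many $n$. For those $n$ we have $b_n=\xi_n'=0$. In the limit $\int|b|\,d\nu_t=0$ almost everywhere, so the excursion is tangent. This case cannot occur for trajectories in $\Omega$, since then $H\ge h>0$.

Otherwise put $\zeta_n=\xi_n/\eps_n$. Pass to a diagonal subsequence along which $(u_n,\zeta_n)$ generates a Young measure $\mu$ on $J$. By Lemma \ref{lem:finite}, we may also assume that the limit \eqref{eq:profile} exists at $t_0$. Lemma \ref{lem:motion}(ii) yields a curve in $\cone$ that solves \eqref{L3}. It avoids $0$ by \eqref{eq:twosided}. Dividing $h\ge0$ by $\eps_n^2$ gives \eqref{L1} in the limit. Finally, if $\Phi'=\phi$, then
\[
b_n\phi(\zeta_n)=\frac d{dt}\big(\eps_n\Phi(\zeta_n)\big)\to0
\]
in the sense of distributions. Letting $\phi$ range over a countable dense family gives \eqref{L2}.
\end{proof}

\section{Approximation of lifts and proof of Theorems \ref{thm:main} and \ref{thm:value}}\label{sec:suff}

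\subsection{Making the constraint strict}

\begin{lemma}\label{lem:strict}
The process on the closure of an excursion that lifts is a limit of processes along the same rigid arc, with the same endpoints, each having the following property. On the interior $J$ of its time interval there are $\mu$, $P$, $Q$ satisfying \eqref{L2} and \eqref{L3}, where $\mu_t$ has first marginal $\nu_t$ and $(P_{t_0},Q_{t_0})\in\cone$ for some $t_0\in J$. Moreover, for some $c>0$,
\begin{equation}\label{eq:strict}
q(s(t))\,\zeta^2+c\le P_t(s(t))\quad\text{$\mu_t$-almost everywhere, for almost every }t\in J.
\end{equation}
\end{lemma}

\begin{proof}
Call $t$ \emph{deep} if $P_t(s(t))>0$. We first show that every subinterval $J'$ on which $s$ is not constant contains a deep time, possibly after inserting an arbitrarily short detour.

Suppose $J'$ has no deep time. Then $\zeta=0$ there by \eqref{L1}, so $(P,Q)$ is constant on $J'$. The analytic function $P$ vanishes on $s(J')$. Hence $P=0$, and therefore $Q\ne0$. Write $Q=(r-\sigma)^jQ_0$, with $Q_0(s_*,s_*)\ne0$ for some $s_*\in s(J')$. Starting from $s_*$, increase $s$ using tangent controls, and take $\zeta=\pm(s-s_*)^{j+2}$ with the sign of $Q_0(s_*,s_*)$. By \eqref{L3}, the value of $P$ at the current position $s$ is
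\[
\pm\int_{s_*}^s(\sigma-s_*)^{j+2}Q(s,\sigma)\,d\sigma+O\big((s-s_*)^{2j+5}\big)=(c'+o(1))(s-s_*)^{2j+3},\qquad c'>0.
\]
This exceeds $q\zeta^2=O((s-s_*)^{2j+4})$ for small $s-s_*>0$. Go a short distance and retrace the path. The profile returns to its initial value, and the turning time is deep.

Since $B(s,s)>0$, there are $c_0,\delta_1>0$ such that $B(r,\sigma)\ge c_0$ whenever $r,\sigma$ are near $s([t_-,t_+])$ and $|r-\sigma|\le\delta_1$. Take a fine partition of the excursion, and apply the first step in each piece on which $s$ is not constant. We obtain deep times $t_1<\dots<t_k$, with $k\ge1$, that cut the excursion into intervals on which $s$ oscillates by at most $\delta_1$. Put $s_i=s(t_i)$.

The right-hand sides of \eqref{L3} do not involve $P$, so we may add a fixed function to $P$. For $\theta>0$, add
\[
\theta\sum_{l\le i}M^{l}B(\cdot,s_l)
\]
on the interval that begins at $t_i$. On the interval before $t_1$, add the same function as for $i=1$. If $M$ is a large constant, the last term of each sum dominates, and \eqref{eq:strict} holds on all these intervals. At a time $t_0<t_1$ the new pair is in $\cone$. To see this, replace $w_n$ in \eqref{eq:profile} by $w_n+\eps_n^2\theta M\partial_\xi A(s_1,0,0)$ and use \eqref{eq:axis}.

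It remains to produce the jump $\theta M^iB(\cdot,s_i)$ at $t_i$ for $i\ge2$. Let $u$ be a small positive multiple of $y(\eta(s_i))$. Define $\beta>0$ by $2q(s_i)\beta^2=P_{t_i}(s_i)$, using the value before the addition. Insert an interval on which
\[
\mu=\tfrac14\delta_{(u,\beta)}+\tfrac14\delta_{(u,-\beta)}+\tfrac12\delta_{(-u,0)}.
\]
There $s$ is constant, $b=0$, $m_1=0$ and $m_2>0$. The constraint remains strict, and the jump is produced in time $O(\theta)$. Letting $\theta$ and the detours tend to zero proves the lemma.
\end{proof}

\subsection{Following a strict lift}

In this subsection and the next, $(\gamma,\nu)$ is one of the processes provided by Lemma \ref{lem:strict}, and $J=(t_-,t_+)$.

\begin{lemma}\label{lem:follow}
There are $\eps_n\to0$ and curves $x_n=(s_n,\xi_n,w_n)$ with the following properties on each compact interval $J'\subset J$, for large $n$.
\begin{enumerate}[label=(\roman*)]
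\item The curve $x_n$ is horizontal except for finitely many jumps of $\xi_n$, and its control is within $o(1)$ of $U$.
\item We have $h\ge c\eps_n^2/2$ on $x_n$ and on the segments filling its jumps. Also $E(w_n)=O(\eps_n^2)$, and $|w_n|\log\eps_n\to0$ uniformly.
\item With the jumps filled in and time reparametrized, $x_n$ is the trajectory of a process converging to $(\gamma,\nu)|_{J'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathbf j_H$ and $\mathbf j_K$ be the maps given by Lemma \ref{lem:finite} for $H$ and $K$. The profile at $t_0$ determines a point $(0,0,\mathbf p_0,\mathbf q_0)$ in the closure of the semianalytic set
\[
\{(w,\eps,\mathbf p,\mathbf q):\ \eps>0,\ \mathbf j_H(w)=\eps^2\mathbf p,\ \mathbf j_K(w)=\eps\mathbf q\}.
\]
Along an analytic curve given by curve selection, $|w|$ is bounded by a positive power of $\eps$. So this profile is the limit \eqref{eq:profile} for a sequence $(w_n^0,\eps_n)$ with $|w_n^0|\log\eps_n\to0$.

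Let $\ell_n=\sqrt{\eps_n}$, and cut the time axis at the points $t_0+i\ell_n$. Given one of the resulting cells, restrict $d\mu_t\,dt$ on it to each strip $j\ell_n\le\zeta<(j+1)\ell_n$. By \eqref{eq:strict}, $\zeta$ is bounded over $J'$, so finitely many of these restrictions are nonzero. Divide the cell into consecutive intervals whose lengths are their masses, in increasing order of $j$. On the $j$th interval make the following choices:
\begin{itemize}
\item $\zeta_n=j\ell_n$;
\item $\nu^n$ is the normalized $U$-marginal of the $j$th restriction;
\item $a_n$ is the average of $a(s(t),u)$ for that restriction.
\end{itemize}
Then $\nu^n\to\nu$ and $a_n\zeta_n^k\rightharpoonup m_k$. The function $s_n=s(t_0)+\int_{t_0}^ta_n$ agrees with $s$ at the cut points. By \eqref{L2}, the average of $b$ for each restriction is zero. So the mean $\bar u_n\in U$ of $\nu^n$ satisfies
\begin{equation}\label{eq:mean}
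f(\gamma(t),\bar u_n)=a_nY(\gamma(t))+O(\ell_n).
\end{equation}

Set $\xi_n=\eps_n\zeta_n$, and solve $w_n'=a_n\xi_nA(s_n,\xi_n,w_n)$ with $w_n(t_0)=w_n^0$. Then $w_n=w_n^0+O(\eps_n)$. Between jumps $x_n'=a_nZ$, so by \eqref{eq:mean} the control of $x_n$ is $v_n=\bar u_n+o(1)$. This proves (i).

By Lemma \ref{lem:motion}(ii), the rescaled functions $H$ and $K$ converge to $(P_t,Q_t)$ uniformly on $J'$. Each value $\zeta_n(t)$ is within $\ell_n$ of a value allowed by \eqref{eq:strict} at a time within $\ell_n$ of $t$. Hence $h(x_n)\ge(c-o(1))\eps_n^2$. The same bound holds along the jumps, where $|\xi|$ is largest at an end. This proves (ii).

The jumps have total length $O(\eps_n/\ell_n)$, which tends to zero. Choose $\theta_n\to0$ so slowly that $u_n^*=(1-\theta_n)(v_n-\bar u_n)/\theta_n$ lies in $U$. The measure $(1-\theta_n)\nu^n+\theta_n\delta_{u_n^*}$ has mean $(1-\theta_n)v_n$. It therefore drives $x_n$ slowed down by the factor $1-\theta_n$, which proves (iii).
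\end{proof}

\subsection{Leaving through a gate}

\begin{lemma}\label{lem:exit}
Suppose $p=\gamma(t_+)$ is a gate, and let $\delta>0$. Along a subsequence there are times $t_n\to t'\in(t_+-\delta,t_+)$ and a point of $\Omega$ that is joined to $x_n(t_n)$ within $\Omega$, and to $p$ within $\cl$, by horizontal curves of length at most $\delta$. The analogous statement holds at $t_-$.
\end{lemma}

\begin{proof}
The argument does not depend on the direction of time, so we treat $t_+$.

\emph{Step 1: a substitute for $E$ that is regular at the gate.} In the ring of germs at $p$, consider the ideal generated by all $Y^jh$ and the ideal generated by all $Y^iWY^jh$. Choose $k$ such that the indices $i,j\le k$ suffice for both, and put
\[
G=\sum_{j\le k}|Y^jh|+\sum_{i,j\le k}(Y^iWY^jh)^2\ \ge\ |h|.
\]
On a fixed neighborhood of $p$,
\begin{equation}\label{eq:G}
|Y^jh|\le CG,\qquad|Y^iWY^jh|\le C\sqrt G\qquad(i,j\le k+1).
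\end{equation}
By Gronwall's lemma, $G$ changes by a bounded factor along short orbit segments of $Y$. Fix $t_1<t_+$ close to $t_+$. In the rest of the proof, constants denoted $C$ do not depend on $t_1$.

\emph{Step 2: near $\gamma(t_1)$ we have $G=O(E)$ on $S$.} Work in the ring of germs at $\gamma(t_1)$. Let $\id_1$ be the ideal generated by $\xi$, all $\partial_s^jH(s,w)$, and all $(\partial_r^i\partial_\sigma^jK)(s,s,w)$. Let $\id_2$ be generated by $\id_1^2$ and all $\partial_s^jH(s,w)$. From \eqref{eq:normal} and the definition of $K$,
\[
h\in\id_2,\qquad Z\id_1\subset\id_1,\qquad Z\id_2\subset\id_2,\qquad W\id_2\subset\id_1.
\]
It follows that $f_1h$, $f_2h$, $[f_1,f_2]h$ and $[Z,[W,Z]]h$ belong to $\id_1$. Write $Y=\beta_0Z+\beta_1W$. Then \eqref{eq:cong}, applied to $[Z,[W,Z]]$, gives $\beta_1\in\id_1$. Hence $Y$ preserves both ideals, so $Y^jh\in\id_2$ and $Y^iWY^jh\in\id_1$. On $S$, elements of $\id_1$ are $O(\sqrt E)$ and elements of $\id_2$ are $O(E)$. This proves the claim.

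\emph{Step 3: choice of the time.} Let $\bar x_n=(s_n,0,w_n)$, which is a Lipschitz curve in $S$. Put $h_n=h(\bar x_n)$ and $G_n=G(\bar x_n)$, and write $q_t=q(s(t))$. On compact subintervals of $J$ and for large $n$, we have $h_n\ge c\eps_n^2/2$ and $q_t\xi_n^2\le2h_n$. By Step 2, $G_n(t_1)\le C_1\eps_n^2$, where $C_1$ may depend on $t_1$.

Between jumps, $\bar x_n=e^{-\xi_nW}x_n$ with $\xi_n$ constant. Writing $x_n'=\tilde aY+\tilde bW$, where $|\tilde a|\le C$, we get
\[
\bar x_n'=\tilde a\big(Y+\xi_n[W,Y]+O(\xi_n^2)\big)+\tilde bW.
\]
Differentiating $Wh(\bar x_n)=0$ gives $|\tilde b|\le C(\sqrt{G_n}+|\xi_n|)/q_t$. By \eqref{eq:G},
\[
|G_n'|\le C\Big(G_n+(|\xi_n|+|\tilde b|)\sqrt{G_n}+\xi_n^2\Big).
\]
Consequently
\begin{equation}\label{eq:growth}
|G_n'|\le CG_n/q_t\qquad\text{whenever }h_n\le q_tG_n.
\end{equation}

Since $q_t\to0$ as $t\to t_+$, we can choose $t_2\in(t_1,t_+)$ such that
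\[
q_{t_2}=\min_{[t_1,t_2]}q_t,\qquad q_{t_2}\log(2C_1/c)\le t_+-t_1.
\]
If $h_n>q_tG_n$ at some time in $[t_1,t_2]$, let $t_n$ be such a time. Otherwise let $t_n=t_2$ and integrate \eqref{eq:growth}. In both cases
\[
q_{t_n}\log\frac{G_n(t_n)}{h_n(t_n)}\le\omega:=C(t_+-t_1)+\sup_{t_1\le t<t_+}q_t\log\frac1{q_t},
\]
and $\omega\to0$ as $t_1\to t_+$. Pass to a subsequence along which
\[
t_n\to t',\qquad h_n(t_n)/\eps_n^2\to D>0,\qquad G_n(t_n)/\eps_n^2\to D'\ge D.
\]
With $\sigma=s(t')$ we then have $q(\sigma)\log(D'/D)\le\omega$. Move along $W$ from $x_n(t_n)$ to $\bar x_n(t_n)$. This segment lies in $\Omega$ and has length $O(\eps_n)$.

\emph{Step 4: doubling the depth has length at most $Cq(\sigma)+o(1)$.} Let $\ell=\sqrt{\eps_n}$ and $\beta^2=D\eps_n^2/(2q(\sigma))$. Consider the following cycle, whose four parts are connected by segments along $W$. Increase $s$ by $\ell$ at $\xi=\beta$, return at $\xi=0$, increase $s$ by $\ell$ at $\xi=-\beta$, and return at $\xi=0$.

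In the resulting displacement of $w$, the terms linear in $\beta$ cancel up to $O(\beta^2\ell^2)$. So one cycle displaces $w$ by
\[
2\beta^2\ell\,\big(\partial_\xi A(\sigma,0,0)+o(1)\big).
\]
Repeat the cycle $\lfloor q(\sigma)/(\ell B(\sigma,\sigma))\rfloor$ times. The total length is at most $Cq(\sigma)+o(1)$, and the total displacement is
\[
\frac{D\eps_n^2}{B(\sigma,\sigma)}\big(\partial_\xi A(\sigma,0,0)+o(1)\big).
\]
By \eqref{eq:axis}, the depth has become $(2D+o(1))\eps_n^2$. Throughout, $E=O(\eps_n^2)$. So by \eqref{eq:motion} and $\partial_sH=O(E)$, the value of $H$ varies by $o(\eps_n^2)$ within a cycle. Hence $h\ge(D/2-o(1))\eps_n^2$ along the whole curve.

\emph{Step 5: running to the gate.} Perform $j$ successive doublings, and then follow the orbit of $Y$ for the signed time $s(t_+)-s_n(t_n)$. On the corresponding orbit from $\bar x_n(t_n)$, Step 1 gives $|h|\le CD'\eps_n^2$. Recall that $\lambda_r(\sigma)\cdot\partial_w=\partial_wH(r,0)$. By \eqref{eq:axis}, the doublings therefore increase $h$ at the parameter $r$ by
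\[
\eps_n^2\Big((2^j-1)D\,\frac{B(r,\sigma)}{B(\sigma,\sigma)}+o(1)\Big).
\]
The quotient is at least $1/2$ for $r$ between $\sigma$ and $s(t_+)$, if $t_1$ is close to $t_+$. So for some $j\le C(1+\log(D'/D))$ we have $h\ge D\eps_n^2$ along the whole orbit segment.

The length used so far is at most $C(q(\sigma)+\omega)+o(1)$, which is less than $\delta/2$ if $t_1$ is close enough to $t_+$. The final point $z_n$ satisfies $h(z_n)\ge D\eps_n^2$ and $|z_n-p|=O(|w_n|+\eps_n)$. By Lemma \ref{lem:follow}(ii), we can conclude with Lemma \ref{lem:gate}.
\end{proof}

\subsection{Conclusion of the proofs}

\begin{proof}[Proof of sufficiency in Theorem \ref{thm:main}]
If $\gamma(T)\in\rig$, we drop the condition at the final point when speaking of attainability of the last excursion.

\emph{An excursion that lifts is attainable from inside.} Take a process from Lemma \ref{lem:strict} and the curves from Lemma \ref{lem:follow}. Cut these curves at the times given by Lemma \ref{lem:exit} and attach the connecting curves of that lemma. If there is no gate at $t_+$, cut them at $t_+-\delta$ instead. We obtain processes in $\Omega$, which Lemma \ref{lem:glue}(i) approximates by ordinary ones. Let $n\to\infty$, then $\delta\to0$, and then take the limit in Lemma \ref{lem:strict}. A diagonal sequence has the required properties.

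\emph{A tangent excursion is attainable.} By \ref{P3}, the functions
\[
\rho_\pm(s)=\max\{\rho:\pm\rho\,y(\eta(s))\in U\}
\]
are positive and locally Lipschitz. The tangent controls are $v\rho_{\operatorname{sgn}v}(s)\,y(\eta(s))$ with $v\in[-1,1]$. Apply chattering to the scalar system $s'=v\rho_{\operatorname{sgn}v}(s)$. This gives ordinary processes on $\eta$ that converge to the excursion. They are admissible even if they pass a gate, because the whole orbit lies in $\partial\Omega$. Extend them along $\eta$ to the gates, and from there into $\Omega$ by Lemma \ref{lem:gate}.

Now remove from $[0,T]$ the finitely many excursions longer than $\delta_0/2$, and also the last excursion if $\gamma(T)\in\rig$. By Proposition \ref{prop:structure}, the rest can be cut at accessible times into finitely many pieces of duration at most $\delta_0$. These are attainable from inside by Lemma \ref{lem:glue}(ii). By Lemma \ref{lem:glue}(iii), the whole process is attainable, and it is attainable from inside if every excursion lifts. Finally, join $\xo$ to the approximating initial points by the Chow--Rashevskii theorem. Adjust the duration to $T$ by truncating or by adding the zero control.
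\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:value}]
The cost \eqref{eq:cost} is continuous under convergence of processes, and $\gamma(T)\in X$ is an open condition. So Theorem \ref{thm:main} gives the two equalities. If there are no gates, there are no excursions, by Proposition \ref{prop:structure}. If $\cl$ is compact, the admissible processes from $\xo$ form a compact set. The two sets described in Theorem \ref{thm:main} are closed subsets of it, which gives the remaining assertions.
\end{proof}

\section{A polynomial example and proof of Theorem \ref{thm:example}}\label{sec:example}

\begin{proof}[Proof of Theorem \ref{thm:example}]
Put $z=z_1+iz_2$ and $q(s)=\kappa s(4-s)$. The system is
\[
s'=u_1,\qquad \xi'=u_2,\qquad z'=u_1(iz+\xi^2).
\]
We have $[f_2,[f_2,f_1]]=2\partial_{z_1}$ and $[\partial_{z_1},f_1]=\partial_{z_2}$. So the system is bracket generating and \ref{P4} holds. One finds $Y=f_1$, $W=f_2$ and $\Sigma=\{\xi=0,\ z=0\}$. The only rigid arc is $0<s<4$. In the chart $w=e^{-is}z$,
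\[
H(r,w)=\operatorname{Re}(e^{ir}w),\qquad K=N=0,\qquad B(r,\sigma)=\cos(r-\sigma).
\]

Consider an excursion with $u_1=1$, and write $P_t(r)=\operatorname{Re}(e^{i(r-s)}\hat z(s))$ with $s=s(t)$. A lift gives a solution on $(0,4)$ of
\begin{equation}\label{eq:hidden}
\hat z'=i\hat z+m,\qquad0\le qm\le\operatorname{Re}\hat z,\qquad\hat z\ne0.
\end{equation}
Conversely, a solution of \eqref{eq:hidden} gives the lift $\mu_t=\nu_t\otimes\delta_{\sqrt m}$. On an interval of length less than $\pi$ there is always a solution, with $m=0$.

The angle $\theta=\arg\hat z\in[-\pi/2,\pi/2]$ satisfies $\theta'=1-m\sin\theta/|\hat z|$. Thus $\theta'\ge1$ while $\theta\le0$, so $\theta\ge0$ on $[\pi/2,4)$. On that interval $\theta$ lies above the solution of
\[
\theta_\kappa'=1-\frac{\sin\theta_\kappa\cos\theta_\kappa}{q},\qquad\theta_\kappa(\pi/2)=0.
\]
This solution is $\theta_\kappa=\arg(\varphi'+i\varphi)$, with $\varphi$ as in \eqref{eq:sturm}. If $\varphi'$ vanishes in $(\pi/2,4)$, then $\theta_\kappa$ crosses $\pi/2$ with speed one, and \eqref{eq:hidden} has no solution. If $\varphi'$ does not vanish, a solution is given by $\hat z=e^{i(s-\pi/2)}$ up to $\pi/2$ and $\hat z=\varphi'+i\varphi$ afterwards.

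The set of $\kappa$ for which the crossing occurs is open, and by comparison it is closed under increasing $\kappa$. It contains all large $\kappa$, since $\varphi'\to\sin s$ as $\kappa\to\infty$ and $\pi<4$. It contains no $\kappa\le1/8$, since then $q\le1/2$ and $\theta_\kappa\le\pi/4$. So it equals $(\kappa_*,\infty)$ with $1/8\le\kappa_*<\infty$.

For $-1\le s\le0$, the control $(1,1)$ has the trajectory
\[
\xi=s,\qquad z=-\int_s^0e^{i(s-\sigma)}\sigma^2\,d\sigma.
\]
Along it $h\ge(4\kappa-\frac13)|s|^3$. Let $\xo\in\Omega$ be its initial point. Continue this trajectory along $\Sigma$ with $\nu=\frac12(\delta_{(1,1)}+\delta_{(1,-1)})$. The resulting process has cost zero, so $\My=0$. If $\kappa\le\kappa_*$, its excursion lifts, and Theorem \ref{thm:value} shows that there is no gap.

Let $\kappa>\kappa_*$, and consider an admissible process from $\xo$ with $u_1=1$. On $0<s<4$ we have $|z'|\le(1+1/q)|z|$, so $z$ vanishes either everywhere or nowhere. In the second case $z$ would solve \eqref{eq:hidden} with $m=\xi^2$. So the process has an excursion along the whole rigid arc, and this excursion does not lift. If the cost is zero, it is not tangent either.

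All trajectories from $\xo$ stay in a bounded set, so the admissible processes form a compact set. Theorem \ref{thm:main}(i) therefore gives $\Mc(\cl,X)>0$. By Theorem \ref{thm:main}(ii), $\int(1-u_1)\,dt$ has a positive lower bound over trajectories in $\Omega$, and this bound does not depend on $\alpha$. On the other hand, the control $(1,0)$ along the arc gives $\Mc(\cl,X)\le4\alpha$. This proves the last assertion.
\end{proof}

\begin{remark}[The spiral of \cite{AKR}]\label{rk:AKR}
In the coordinate $w$, the boundary of our example winds around the rigid arc, as in \cite{AKR}. The difference is that the axis in \cite{AKR} is not abnormal: it is an orbit of $f_1$, and $f_1$ together with the fields $\operatorname{ad}_{f_1}^jf_2$ spans $\R^d$.

On each segment of that axis lying in the boundary, there is thus a least $j$ for which $(\operatorname{ad}^j_{f_1}f_2)h$ does not vanish identically. The first part of Lemma \ref{lem:kernel} and Lemma \ref{lem:glue} need only smooth data. They show that every point of the axis is accessible, and that every process along it is attainable from inside. So that particular spiral does not obstruct approximation in the way asserted there. The discrepancy appears to come from the ball-box estimate off the axis. In the straightened coordinates $\tilde x$ of \cite{AKR}, following $f_1$ for a time $\rho$ changes $\tilde x_d$ by about $\rho|\tilde x_{d-1}|$, which is not $O(\rho^{d-1})$.
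\end{remark}

\appendix
\section{On analytic families of functions}

\begin{lemma}\label{lem:finite}
Let $O\subset\R^k$ be open and connected, and let $F(r,w)$ be real analytic near $O\times\{0\}$. There is an analytic map $\mathbf j_F(w)$ with values in a finite-dimensional space such that the following hold.
\begin{enumerate}[label=(\roman*)]
\item For each compact $O'\subset O$ with nonempty interior and each $l\ge0$, there is $C$ such that, for small $w$,
\[
C^{-1}|\mathbf j_F(w)|\le\|F(\cdot,w)\|_{C^l(O')}\le C|\mathbf j_F(w)|.
\]
\item If $w_n\to0$ and $c_n\in\R$, then $c_nF(\cdot,w_n)$ converges locally uniformly if and only if $c_n\mathbf j_F(w_n)$ converges. The limit is analytic, lies in a fixed finite-dimensional space, and is determined by $\lim c_n\mathbf j_F(w_n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
At each point $(r,0)$, the $r$-derivatives of $F$ generate a finitely generated ideal. Let $V$ be the vector of all $r$-derivatives up to an order that suffices to generate it. Near that point,
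\begin{equation}\label{eq:system}
\partial_{r_i}V=M_i(r,w)V
\end{equation}
with analytic matrices $M_i$. By differentiation, every higher derivative of $F$ is an analytic combination of the entries of $V$.

Fix $r_0\in O$, and let $\mathbf j_F(w)=V(r_0,w)$ for the vector chosen at $r_0$. Gronwall's lemma along a finite chain of such neighborhoods gives the upper bound in (i).

Suppose $c_n\mathbf j_F(w_n)$ is bounded. By the upper bound, a subsequence of $c_nF(\cdot,w_n)$ converges in $C^\infty_{\mathrm{loc}}(O)$. Its limit satisfies all the systems \eqref{eq:system} with $w=0$. Such functions are analytic, and each is determined linearly by its vector $V$ at $r_0$.

If the lower bound in (i) failed along $w_n\to0$, we could normalize $|c_n\mathbf j_F(w_n)|=1$ and obtain a nonzero analytic limit vanishing on $O'$, which is impossible. Assertion (ii) follows from (i) and the previous paragraph.
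\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{ABB} A. Agrachev, D. Barilari, U. Boscain. \emph{A Comprehensive Introduction to Sub-Riemannian Geometry}. Cambridge University Press, 2020.
\bibitem{AG} Z. Artstein, V. Gaitsgory. Tracking fast trajectories along a slow dynamics: a singular perturbations approach. \emph{SIAM J. Control Optim.} 35 (1997).
\bibitem{AKR2} N. Augier, M. Korda, R. Rios-Zertuche. Sufficient conditions for the absence of relaxation gaps in state-constrained optimal control. arXiv:2503.13780.
\bibitem{AKR} N. Augier, M. Korda, R. Rios-Zertuche. Young measure relaxation gaps for controllable systems with smooth state constraints. arXiv:2503.13776.
\bibitem{CKR} G. Colombo, N. T. Khalil, F. Rampazzo. State constraints, higher order inward pointing conditions, and neighboring feasible trajectories. \emph{SIAM J. Control Optim.} 60 (2022), 3326--3357. See also arXiv:2110.08530.
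\bibitem{FY} J.-P. Fran\c coise, Y. Yomdin. Bernstein inequalities and applications to analytic geometry and differential equations. \emph{J. Funct. Anal.} 146 (1997).
\bibitem{FR} H. Frankowska, F. Rampazzo. Filippov's and Filippov--Wa\.zewski's theorems on closed domains. \emph{J. Differential Equations} 161 (2000), 449--478.
\bibitem{FM} G. Fusco, M. Motta. Nondegenerate abnormality, controllability, and gap phenomena in optimal control with state constraints. \emph{SIAM J. Control Optim.} 60 (2022), 280--309.
\bibitem{Goh} B. S. Goh. The second variation for the singular Bolza problem. \emph{SIAM J. Control} 4 (1966).
\bibitem{LHPT} J. B. Lasserre, D. Henrion, C. Prieur, E. Tr\'elat. Nonlinear optimal control via occupation measures and LMI-relaxations. \emph{SIAM J. Control Optim.} 47 (2008), 1643--1666.
\bibitem{LS} W. Liu, H. J. Sussmann. Shortest paths for sub-Riemannian metrics on rank-two distributions. \emph{Mem. Amer. Math. Soc.} 118 (1995).
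\bibitem{Loj} S. \L ojasiewicz. \emph{Ensembles semi-analytiques}. IH\'ES, 1965.
\bibitem{Mot} M. Motta. On nonlinear optimal control problems with state constraints. \emph{SIAM J. Control Optim.} 33 (1995).
\bibitem{MPR} M. Motta, M. Palladino, F. Rampazzo. Minimizers that are not impulsive minimizers and higher order abnormality. arXiv:2603.11302.
\bibitem{PV} M. Palladino, R. B. Vinter. Minimizers that are not also relaxed minimizers. \emph{SIAM J. Control Optim.} 52 (2014), 2164--2179.
\bibitem{War} J. Warga. \emph{Optimal Control of Differential and Functional Equations}. Academic Press, 1972.
\end{thebibliography}

\end{document}
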